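\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Imb}{\operatorname{Imb}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\nh}[1]{\|#1\|_{n,h}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Balance Alone Recovers Inverse Propensity Weights:\\ A Sharp Threshold for Automatic Debiasing in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

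\begin{abstract}
In this paper we show that when covariates greatly outnumber the observations near a dose, there is no first-order trade-off between covariate balance and the variance of the weights. With $p$ dictionary functions and local sample size $m=nh$, the smallest imbalance that any weighting can reach is $(1+o_p(1))\sqrt{2\E[\alpha_\star]\log(p/m)/m}$, where $\alpha_\star$ is the inverse generalized propensity score projected on the dictionary. Every weighting that reaches this level converges to the weights given by $\alpha_\star$, although nothing penalizes its variance. A linear program with no penalty parameter therefore supplies valid weights for inference on the dose-response function. We also find the exact penalty at which the Lasso used in automatic debiasing stops being consistent, and its limit below that penalty. The results allow dependent, non-Gaussian dictionaries and extend to binary treatments.
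\end{abstract}

\section{Introduction}

In this paper we determine how well high-dimensional covariates can be balanced by weighting, and what the best-balanced weights look like. Our leading application is the average dose-response function, which describes, for instance, how earnings respond to hours of training. To estimate it at a dose $t$, one reweights the units with doses near $t$ so that they resemble the whole sample. Only about $m=nh$ units lie within a bandwidth $h$ of $t$, so a flexible dictionary of $p$ covariate functions easily has $p$ much larger than $m$.

\citet{klosin} proposed estimating the weights directly by a Lasso, adapting the automatic debiasing method of \citet{cns} to the estimator of \citet{cl}. The case for this method is that its weights approximately balance the dictionary, which should make them stable. Yet its simulations are sensitive to the penalty. With $n=500$, the root mean square error is below $0.25$ in most designs and above $16$ at the smallest penalty. That paper leaves open both the role of balance and the choice of penalty.

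The usual account of such behavior is that tighter balance must be paid for with more variable weights. Balancing methods are accordingly built on a compromise between the two \citep{zub,aiw,wz,hw}. See \citet{bfhz} for a review and \citet{ylcd} for a recent tuning criterion. For maximal imbalance, the existing guarantees say that a tolerance of $C\sqrt{\log p/m}$ is feasible when $C$ is large enough, and that the least variable feasible weights behave well \citep{jm,aiw}. They do not say where feasibility ends or what happens near that point.

The contribution of this paper is to answer these questions when $p$ is polynomially larger than $m$. There are three findings.

First, balance has a sharp limit,
\[
r_n=\sqrt{2\E[\alpha_\star]\log(p/m)/m}.
\]
Here $\alpha_\star$ is the projection on the dictionary of the multiplicative inverse of the generalized propensity score (MIGPS). No weights on the dose window do better, even if they may be negative or arbitrarily large.

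Second, the limit is reached in essentially one way. Any weights with imbalance $(1+o_p(1))r_n$ converge to the weights given by $\alpha_\star$, which also have the smallest variance among all weights with imbalance of this order. So one may simply balance as well as possible. The excess imbalance of a weighting, which is observable, also bounds its distance from those unknown weights.

Third, the automatic debiasing Lasso with kernel $K$ has a phase transition at the penalty $r_n(\int K^2)^{1/2}$. Above it the Lasso is consistent. Below it the Lasso replaces $K$ by a flatter kernel proportional to $K/(1+\mu K)$ and inflates the estimated MIGPS by an explicit factor. For a compactly supported kernel there is a second threshold, below which no solution exists.

The mechanism is as follows. The imbalance of a covariate unrelated to treatment is noise, with standard deviation proportional to the Euclidean norm of the weights. With $m$ free weights one can suppress about $m$ of these noise terms. The remaining ones act as a penalty on the norm. The difficulty is to prove this for all weights at once, with the exact constant, when the dictionary functions are dependent.

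Several ideas we use have a history. That irrelevant regressors can act as a ridge penalty was observed by \citet{kls}, and \citet{wdy} analyze a related effect for $\ell_1$ interpolation with Gaussian features. \citet{bellec} identifies a minimal penalty for the regression Lasso. The order $\sqrt{\log(p/m)/m}$ is classical in discrepancy and approximation theory \citep{spencer,cp}. Our key lemma is a relative of the theorem of \citet{gluskin} on random polytopes and its extensions \citep{lprt,gkkmr}. Those results assume that the \emph{columns} of the data matrix are independent, which fails once a dictionary contains interactions. We assume only independent rows and moment bounds. To our knowledge this lemma and the three findings above are new.

Section~\ref{s:setup} gives the setup and Section~\ref{s:id} the identifying assumptions. Section~\ref{s:learn} describes the estimators. Section~\ref{s:theory} states the results, Section~\ref{s:num} evaluates the thresholds for two kernels, and Section~\ref{s:conc} concludes. All proofs are in the appendices.

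\section{Setup}\label{s:setup}

\subsection{Notation}

The data $(X_i,T_i,Y_i)$, $i\le n$, are independent copies of covariates $X$, a real dose $T$ and an outcome $Y$. Their law may change with $n$. We write $\En$ for the sample average, $F_X$ for the law of $X$, $f(s|x)$ for the conditional density of the dose, and $\gamma_0(s,x)=\E[Y|T=s,X=x]$.

The dictionary is $b=(b_1,\dots,b_p)'$. Put $\bb_i=b(X_i)$, $b_{ij}=b_j(X_i)$, $M=\E[b]$ and $\hat M=\En[b]$. For a bandwidth $h$ let
\[
m=nh,\qquad \ell=\log p,\qquad \lambda=\sqrt{2\log(p/m)/m}.
\]
Vector norms are $|\cdot|_q$. For random variables, $\|\cdot\|_{L^q}$ is the $L^q$ norm and $\|\cdot\|$ the $L^2$ norm. For weights $w\in\R^n$ we use $\nh{w}^2=h\En[w^2]$. The letters $c,C$ denote positive constants that do not depend on $n$.

A \emph{kernel} is a function with $0\le K(u)\le Ce^{-c|u|}$ and $\int K=1$. Its roughness is $R(K)=\int K^2$, and $K_h$ stands for the random variable $K((T-t)/h)/h$.

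\subsection{Parameter of Interest}

For a fixed dose $t$, the parameter is $\beta_t=\E[\gamma_0(t,X)]$. The MIGPS is $\alpha_0(X)=1/f(t|X)$. Its projection on the dictionary, in mean square weighted by $f(t|X)$, is
\[
\alpha_\star=b'Q^{-1}M,\qquad Q=\E[f(t|X)bb'].
\]
We state results in terms of $\alpha_\star$, so the dictionary need not approximate $\alpha_0$. When it does, $\alpha_\star$ can be replaced by $\alpha_0$ throughout. Define
\[
\sigma^2=\E[\alpha_\star]=\E[f(t|X)\alpha_\star^2],\qquad r_n=\sigma\lambda .
\]

\paragraph{Example} Suppose the dose is randomized with density $f$, and the dictionary consists of a constant and independent standard normal covariates. Then $\alpha_\star=1/f(t)$. Equal weights on a window of width $h$ leave a largest imbalance of about $\sqrt{2\log p/(mf(t))}$. If $p=m^{4/3}$, then $r_n$ is half of this. Our results say that a vanishing change in the weights halves the imbalance, and that no change of any size does better.

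\section{Identification}\label{s:id}

\begin{assumption}[Identification]\label{a:id}\leavevmode
\begin{enumerate}
\item The potential outcomes satisfy $Y(s)\perp T\mid X$ and $Y=Y(T)$.
\item For all $s$ and $x$: $f(t|x)\ge c$, $f(s|x)\le C$, and $|f(s|x)-f(t|x)|\le C|s-t|$.
\end{enumerate}
\end{assumption}

Part 1 gives $\beta_t=\E[Y(t)]$ and is needed only for that interpretation. Part 2 is overlap together with mild regularity in the dose. When the dictionary contains a constant, it implies $1/C\le\sigma^2\le 1/c$.

\section{Learning Problem}\label{s:learn}

\subsection{Debiased Moment}

Given weights $w$ and an estimate $b'\hat\theta$ of $\gamma_0(t,\cdot)$, the debiased estimator is
\begin{equation}\label{e:est}
\hat\beta_t=\hat M'\hat\theta+\En[w(Y-b'\hat\theta)].
\end{equation}
An error in $\hat\theta$ changes $\hat\beta_t$ by at most the $\ell_1$ norm of that error times the \emph{imbalance}
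\[
\Imb(w)=\big|\En[wb]-\hat M\big|_\infty .
\]
The outcome noise contributes a variance of order $\nh{w}^2/m$. These are the two quantities usually thought to be in conflict.

\subsection{Estimation}

\paragraph{Stage 1} We study two ways to choose the weights. The first uses balance alone. Let $D_i=1\{|T_i-t|\le h/2\}$ and
\[
\cW=\{w: w_i=0\text{ when }D_i=0\},\qquad
\cW_{\rm cap}=\{w\in\cW:|w|_\infty/n\le m^{-2/3}\}.
\]
The cap follows \citet{aiw}. It is very loose, since a typical unit has $w_i/n$ of order $1/m$. The \emph{best-balance weights} solve the linear program
\begin{equation}\label{e:lp}
\min_{w\in\cW_{\rm cap}}\Imb(w).
\end{equation}
We compare them with the oracle weights $w_i^\star=D_i\alpha_\star(X_i)/h$. The best imbalance with no cap is $I_n=\min_{w\in\cW}\Imb(w)$.

The second way is the Lasso of \citet{klosin}. With $\hat Q=\En[K_hbb']$ and penalty $r>0$,
\begin{equation}\label{e:lasso}
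\hat\rho\in\arg\min_\rho\ \{\rho'\hat Q\rho-2\hat M'\rho+2r|\rho|_1\},\qquad
\hat\alpha=b'\hat\rho,\qquad \hat w=K_h\hat\alpha .
\end{equation}
It is a balancing method by a familiar duality. Let $J(w)=\En[w^2/K_h]$, with $0/0=0$. Let $\hat J(r)$ be the minimum of $J(w)$ over weights that vanish where $K_h$ does and satisfy $\Imb(w)\le r$.

\begin{lemma}[Duality]\label{l:dual}
If there are no such weights, the objective in \eqref{e:lasso} is unbounded below. Otherwise it has a minimizer, its minimum is $-\hat J(r)$, and every minimizer satisfies
\[
\Imb(\hat w)\le r,\qquad J(\hat w)=\hat J(r),\qquad \hat M'\hat\rho=\hat J(r)+r|\hat\rho|_1 .
\]
\end{lemma}

\paragraph{Stage 2} Compute \eqref{e:est} with the best-balance weights, and estimate the variance by $\hat V_t=h\En[w^2(Y-b'\hat\theta)^2]$. No sample splitting is needed.

\section{Asymptotic Theory}\label{s:theory}

\subsection{Stage 1}

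\begin{assumption}[Dimension]\label{a:dim}
$h\to0$, $m\ge n^c$, $p\ge m^{1+c}$ and $\log p=m^{o(1)}$.
\end{assumption}

\begin{assumption}[Dictionary]\label{a:dict}
The dictionary contains the constant $1$, and $\E[b_j^2]=1$ for all $j$. There are a fixed $\nu>0$ and a sequence $\Gamma=m^{o(1)}$ such that, for all unit vectors $v$ and all $q\ge2$,
\[
\|v'b\|\ge1/\Gamma,\qquad \|v'b\|_{L^q}\le\Gamma q^\nu,\qquad
\Big\|\sum_jv_j(b_j^2-1)\Big\|_{L^q}\le\Gamma q^\nu m^{1/2-c}.
\]
\end{assumption}

The first two inequalities control eigenvalues and tails. The third prevents about $m$ dictionary functions from sharing one random scale factor. The assumption holds in the following cases.
\begin{enumerate}
\item A constant together with standardized Gaussian covariates whose covariance has eigenvalues in $[c,C]$. This follows from Gaussian hypercontractivity.
\item All products of at most $d$ distinct independent random signs, for fixed $d$. This follows from Bonami's inequality, since $b_j^2=1$.
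\item All products of at most $d$ functions $\sqrt2\cos(\pi jX_a)$ of distinct covariates, taken from $k_X$ independent covariates uniform on $[0,1]$, with $1\le j\le j_X=m^{o(1)}$. We need $k_X^{d-1}\le m^{1-2c}$, which is no restriction for additive dictionaries. The moment bounds follow by induction on $d$ from the martingale inequality $\|\sum Z_a\|_{L^q}^2\le(q-1)\sum\|Z_a\|_{L^q}^2$, noting that each $b_j^2$ is independent of all but $O(k_X^{d-1}j_X^d)$ of the others.
\end{enumerate}

\begin{assumption}[Approximation]\label{a:app}
There is $\bar\alpha=b'\bar\rho$ with $\|\bar\alpha-\alpha_\star\|\to0$ and $\lambda|\bar\rho|_1\to0$.
\end{assumption}

No approximation rate is required. Under the preceding assumptions, each of the dense and sparse regimes of \citet{klosin} implies Assumption~\ref{a:app}, and also $\|\alpha_\star-\alpha_0\|\to0$.

Everything rests on the following fact about random matrices. For a vector $u$ and an integer $k$, let $u^\flat$ be $u$ with its $k$ largest entries in absolute value set to zero.

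\begin{lemma}[Imbalance controls the norm]\label{l:geo}
Let $\bB$ be an $N\times p$ matrix whose rows are independent copies of a random vector $b$. Suppose $N\to\infty$, $p\ge N^{1+c}$, $\log p=N^{o(1)}$ and $k\ge N^{1/5}$. Suppose that for a fixed $\nu>0$, some $\Gamma=N^{o(1)}$, all unit $v$ and all $q\ge2$,
\[
\|v'b\|_{L^q}\le\Gamma q^\nu,\qquad \Big\|\sum_jv_j(b_j^2-1)\Big\|_{L^q}\le\Gamma q^\nu\sqrt N .
\]
For each $\eta\in(0,1)$ there is $\kappa>0$ such that, with probability tending to one, the following hold for all $u\in\R^N$.
\begin{enumerate}
\item[(a)] $|\bB'u|_2^2\ge p|u|_2^2/2$.
\item[(b)] At least $N^{1+\kappa}$ coordinates of $\bB'u$ have absolute value at least
\[
(1-\eta)\sqrt{2\log(p/N)}\,|u^\flat|_2-\eta|u|_2 .
\]
\end{enumerate}
\end{lemma}

Part (a) follows from standard tools. For part (b) we apply Cram\'er's change of measure to the empirical distribution of the columns, one row at a time. While the tilted distribution is spread over many more than $N$ columns, a fresh row has almost mean zero and variance one under it. This takes the place of independence across columns.

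We can now state the main result. The weights in it may depend on the data in any way.

\begin{theorem}[Best balance]\label{t:main}
Let Assumptions~\ref{a:id}--\ref{a:app} hold.
\begin{enumerate}
\item[(a)] $I_n/r_n\pto1$. The same holds for the value of \eqref{e:lp}.
\item[(b)] If $w\in\cW$ and $\Imb(w)/I_n\pto1$, then $\En|w-w^\star|\pto0$.
\item[(c)] If $w\in\cW_{\rm cap}$ and $\Imb(w)=O_p(r_n)$, then
\begin{equation}\label{e:cert}
\frac{\nh{w-w^\star}^2}{\nh{w^\star}^2}\le\Big(\frac{\Imb(w)}{I_n}\Big)^2-1+o_p(1).
\end{equation}
\item[(d)] If $w\in\cW$ and $\Imb(w)=O_p(r_n)$, then $\nh{w}\ge\nh{w^\star}-o_p(1)$.
\end{enumerate}
If $\|\alpha_\star-\alpha_0\|\to0$, part (a) remains true when the weights must be nonnegative.
\end{theorem}

By (a) and (c), every solution of \eqref{e:lp} converges to $w^\star$ in the norm $\nh{\cdot}$. By (d) it therefore minimizes variance as well as imbalance, to first order. The leading term on the right of \eqref{e:cert} can be computed from the data.

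We turn to the Lasso. Let $\{K>0\}$ be a symmetric interval of length $S\in(0,\infty]$. For $\mu\ge0$ define the flattened kernel
\[
K^\mu=A_\mu\frac{K}{1+\mu K},\qquad A_\mu=\Big(\int\frac K{1+\mu K}\Big)^{-1}.
\]
Then $A_0=1$ and $A_\mu>1$ for $\mu>0$. As $\mu$ grows, $R(K^\mu)$ falls continuously from $R(K)$ to $1/S$. For $x^2>1/S$, let $\mu(x)$ be the smallest $\mu\ge0$ with $R(K^\mu)\le x^2$.

\begin{theorem}[Phase transition of the Lasso]\label{t:path}
Let Assumptions~\ref{a:id}--\ref{a:app} hold, and let $r=xr_n$ with $x>0$ fixed.
\begin{enumerate}
\item[(a)] If $x^2<1/S$, then with probability tending to one \eqref{e:lasso} has no solution.
\item[(b)] If $x^2>1/S$, a solution exists with probability tending to one. With $\mu=\mu(x)$, any solution satisfies
\[
\nh{\hat w-K^\mu_h\alpha_\star}\pto0,\qquad \frac{\int\hat\alpha\,dF_X}{\E[\alpha_\star]}\pto A_\mu .
\]
\item[(c)] In case (b), $\int|\hat\alpha-\alpha_\star|\,dF_X\pto0$ if and only if $x^2\ge R(K)$.
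\end{enumerate}
\end{theorem}

In the range $1/S<x^2<R(K)$, the requested balance cannot be reached with the chosen kernel. The Lasso then uses the dictionary to memorize the doses in the sample and moves weight toward more distant doses. On new observations, which is where a cross-fitted estimator evaluates it, $\hat\alpha$ is too large on average by the factor $A_\mu$.

\subsection{Stage 2}

\begin{assumption}[Outcome]\label{a:out}\leavevmode
\begin{enumerate}
\item $nh^5=O(1)$ and $\E[Y^4|T,X]\le C$. Near $t$ and uniformly in $x$, $\gamma_0(\cdot,x)$ has three bounded derivatives, $f(\cdot|x)$ has two, and $\Var(Y|T=\cdot,X=x)$ is Lipschitz and at least $c$.
\item For some $\theta$, $\|\gamma_0(t,X)-b'\theta\|=o(m^{-1/2})$ and $|\hat\theta-\theta|_1=o_p(\ell^{-1/2})$.
\end{enumerate}
\end{assumption}

If $\theta$ has $s$ nonzero entries and $\hat\theta$ has the usual Lasso error $s\sqrt{\ell/m}$, the last condition is $s\log p=o(\sqrt m)$, as in \citet{aiw}.

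\begin{theorem}[Asymptotic normality]\label{t:norm}
Let Assumptions~\ref{a:id}--\ref{a:out} hold. Let $w\in\cW_{\rm cap}$ be a function of $(D_i,X_i)_{i\le n}$ with $\Imb(w)/I_n\pto1$, for example a solution of \eqref{e:lp}. Then
\[
\sqrt{nh/V_t}\,\big(\hat\beta_t-\beta_t-h^2B_t\big)\xrightarrow{d}N(0,1),
\]
where, with all functions evaluated at dose $t$,
\[
V_t=\E\big[f\alpha_\star^2\Var(Y|T=t,X)\big],\qquad
B_t=\tfrac1{12}\E\big[\alpha_\star\big(\tfrac12f\,\partial_t^2\gamma_0+\partial_tf\,\partial_t\gamma_0\big)\big].
\]
If also $\max_i|\bb_i'(\hat\theta-\theta)|\pto0$, then $\hat V_t/V_t\pto1$.
\end{theorem}

When $\alpha_\star=\alpha_0$, these are the variance and bias that the estimator of \citet{cl} has with the uniform kernel and a known propensity score. The theorem also covers minimizers of $\zeta\Imb(w)^2+(1-\zeta)|w/n|_2^2$ over $\cW_{\rm cap}$, the criterion of \citet{aiw}. Its second term is $o_p(r_n^2)$ at a solution of \eqref{e:lp}, so every fixed $\zeta\in(0,1]$ gives the same limit.

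\subsection{Binary Treatments}

Now let $D$ be a binary treatment with propensity score $e(X)\in[c,1-c]$. Put $h=1$ and $m=n$, replace $f(t|X)$ by $e(X)$ in the definition of $\alpha_\star$, and set $r_n=(\E[\alpha_\star]-1)^{1/2}\lambda$. When $\alpha_\star=1/e$ this is
\[
r_n=\sqrt{2\,\E\Big[\frac{1-e}{e}\Big]\frac{\log(p/n)}{n}} .
\]

\begin{theorem}\label{t:bin}
Let Assumptions~\ref{a:dim}--\ref{a:app} hold, without the requirement $h\to0$. Then parts (a)--(d) of Theorem~\ref{t:main} hold. Suppose further that we observe $Y_i=\bb_i'\theta+\varepsilon_i$ for the treated units, with independent standard normal errors. For every fixed $L>0$,
\[
\inf_{\hat\beta}\ \sup_{|\theta|_1\le L}\ \E\big[|\hat\beta-\hat M'\theta|\ \big|\ (D_i,X_i)_{i\le n}\big]=(1+o_p(1))Lr_n .
\]
\end{theorem}

The last display is the exact minimax constant for the sample-average treated outcome over an $\ell_1$ ball. The link between minimax risk and worst-case bias goes back to \citet{donoho}. Rates in related models are given by \citet{bcnz} and \citet{akk}.

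\section{Numerical examples}\label{s:num}

We evaluate the limits in Theorem~\ref{t:path} for the two kernels compared by \citet{klosin}. These are calculations, not simulations.

For the Epanechnikov kernel, $R(K)=3/5$ and $S=2$. The Lasso is consistent above $x\approx0.775$ and has no solution below $x\approx0.707$. Lowering the penalty by nine percent crosses the whole gap.

For the Gaussian kernel, a solution always exists and the critical value is $x=(4\pi)^{-1/4}\approx0.531$. For large $\mu$, $K^\mu$ is close to uniform on $|u|\le\sqrt{2\log\mu}$, which gives
\[
\log A_{\mu(x)}\sim\frac1{8x^4}\qquad\text{as }x\to0 .
\]
At half the critical penalty, $A_\mu$ is about $5\times10^9$. A flat response to the penalty followed by an explosion is the pattern in the simulations of \citet{klosin}, although those samples are too small to test our constants. The theory in that paper assumes a penalty well above the threshold. Its simulation rule, $c_l\Phi^{-1}(1-0.1/(2p))/\sqrt n$, is of order $\sqrt h\,r_n$ under Assumption~\ref{a:dim}, and so falls below the threshold in large samples for every fixed $c_l$.

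\section{Conclusion}\label{s:conc}

With many more dictionary functions than local observations, balance has a sharp limit, and weights that reach it must be the projected inverse propensity weights. This gives weights with no penalty parameter and locates the penalty at which automatic debiasing by the Lasso breaks down. The results are first order, and we expect their error terms to vanish only logarithmically in $p/m$. They do not cover $p$ proportional to $m$, or dictionaries with large groups of functions that share a scale factor. The bandwidth and the outcome regression must still be chosen.

\begin{thebibliography}{99}\small
\bibitem[Armstrong et~al.(2020)]{akk} Armstrong, T., Koles\'ar, M., and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.
\bibitem[Athey et~al.(2018)]{aiw} Athey, S., Imbens, G., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B}, 80:597--623.
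\bibitem[Bellec(2018)]{bellec} Bellec, P. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
\bibitem[Ben-Michael et~al.(2021)]{bfhz} Ben-Michael, E., Feller, A., Hirshberg, D., and Zubizarreta, J. (2021). The balancing act in causal inference. arXiv:2110.14831.
\bibitem[Bradic et~al.(2019)]{bcnz} Bradic, J., Chernozhukov, V., Newey, W., and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.
\bibitem[Carl and Pajor(1988)]{cp} Carl, B. and Pajor, A. (1988). Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.}, 94:479--504.
\bibitem[Chernozhukov et~al.(2015)]{cck} Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162:47--70.
\bibitem[Chernozhukov et~al.(2022)]{cns} Chernozhukov, V., Newey, W., and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica}, 90:967--1027.
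\bibitem[Colangelo and Lee(2020)]{cl} Colangelo, K. and Lee, Y.-Y. (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.
\bibitem[Donoho(1994)]{donoho} Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270.
\bibitem[Gluskin(1989)]{gluskin} Gluskin, E. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR Sb.}, 64:85--96.
\bibitem[Gu\'edon et~al.(2022)]{gkkmr} Gu\'edon, O., Krahmer, F., K\"ummerle, C., Mendelson, S., and Rauhut, H. (2022). On the geometry of polytopes generated by heavy-tailed random vectors. \emph{Commun. Contemp. Math.}, 24.
\bibitem[Hirshberg and Wager(2021)]{hw} Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.}, 49:3206--3227.
\bibitem[Javanmard and Montanari(2014)]{jm} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15:2869--2909.
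\bibitem[Klosin(2021)]{klosin} Klosin, S. (2021). Automatic double machine learning for continuous treatment effects. arXiv preprint, April 2021.
\bibitem[Kobak et~al.(2020)]{kls} Kobak, D., Lomond, J., and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{J. Mach. Learn. Res.}, 21.
\bibitem[Litvak et~al.(2005)]{lprt} Litvak, A., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.}, 195:491--523.
\bibitem[Rudelson and Vershynin(2008)]{rv} Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61:1025--1045.
\bibitem[Spencer(1985)]{spencer} Spencer, J. (1985). Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289:679--706.
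\bibitem[Tropp(2016)]{tropp} Tropp, J. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}. Birkh\"auser.
\bibitem[Wang et~al.(2022)]{wdy} Wang, G., Donhauser, K., and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In \emph{AISTATS}.
\bibitem[Wang and Zubizarreta(2020)]{wz} Wang, Y. and Zubizarreta, J. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \emph{Biometrika}, 107:93--105.
\bibitem[Yang et~al.(2026)]{ylcd} Yang, F., Lei, H., Chen, Y., and Du, J.-H. (2026). Risk-calibrated balancing for high-dimensional causal extrapolation. arXiv:2609.34482.
\bibitem[Zubizarreta(2015)]{zub} Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.}, 110:910--922.
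\end{thebibliography}

\appendix

\section{The Random Matrix Lemma}

We use four known inequalities.
\begin{enumerate}
\item[(T1)] If $\|Z\|_{L^q}\le sq^\nu$ for all $q\ge2$, Markov's inequality gives $\Pp(|Z|>esq^\nu)\le e^{-q}$. The largest of $e^{O(\ell)}$ such variables has $L^2$ norm $O(s\ell^\nu)$.
\item[(T2)] \citep[Lemma 8]{cck} For independent $Z_i\in\R^p$,
\[
\E\Big|\sum_i(Z_i-\E Z_i)\Big|_\infty\le C\Big(\ell\max_j\sum_i\E Z_{ij}^2\Big)^{1/2}+C\ell\Big(\E\max_{i,j}Z_{ij}^2\Big)^{1/2}.
\]
\item[(T3)] \citep{tropp} For independent positive semidefinite $d\times d$ matrices $Z_i$,
\[
\E\op{\textstyle\sum_iZ_i}\le2\op{\textstyle\sum_i\E Z_i}+C\log(2d)\,\E\max_i\op{Z_i}.
\]
\item[(T4)] \citep{rv} Let $x_1,\dots,x_N\in\R^p$ be fixed, with $N\le p$, and let $\epsilon_i$ be independent random signs. With maxima over sets $H$ of at most $N$ coordinates,
\[
\E\max_H\op{\textstyle\sum_i\epsilon_ix_{iH}x_{iH}'}\le C\sqrt N\,\ell^2\max_i|x_i|_\infty\ \max_H\op{\textstyle\sum_ix_{iH}x_{iH}'}^{1/2}.
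\]
\end{enumerate}

\paragraph{Proof of Lemma~\ref{l:geo}(a)}
Taking $v_j=p^{-1/2}$ in the second moment condition and using (T1) gives $\E\max_i\big||\bb_i|_2^2/p-1\big|\to0$. It remains to show that the off-diagonal part $O$ of $\bB\bB'$ has $\E\op{O}=o(p)$.

Averaging over random splits of the rows gives $\E\op{O}\le4\max_I\E\op{\bB_I\bB_{I^c}'}$, where $\bB_I$ keeps the rows in $I$. Condition on $\bB_{I^c}$ and put $y_i=\bB_{I^c}\bb_i$ for $i\in I$. The conditional mean of $y_iy_i'$ has norm at most $N^{o(1)}\op{\bB_{I^c}}^2$, and $\E\op{\bB_{I^c}}^2\le\E\op{O}+2p$. For $i\ne i'$ we have $\|\bb_i'\bb_{i'}\|_{L^q}\le\Gamma^2q^{2\nu}\sqrt p$, so $\E\max_i|y_i|_2^2\le pN^{1+o(1)}$. Now (T3) yields
\[
(\E\op{O})^2\le N^{1+o(1)}(\E\op{O}+p).
\]
Since $p\ge N^{1+c}$, this gives $\E\op{O}=o(p)$. \qed

\paragraph{Proof of Lemma~\ref{l:geo}(b)}
It suffices to prove the bound with $2\eta$ in place of $\eta$, for $\eta<1/2$. Set
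\[
\tau=(1-\eta)\sqrt{2\log(p/N)},\quad \varepsilon=\frac{\eta}{10},\quad
\kappa=\min\Big\{\frac{c\eta}4,\frac1{100}\Big\},\quad \Lambda=N^\kappa,\quad \delta=N^{-\kappa/(4\nu)}.
\]
Throughout, $N$ is large and every $o(1)$ is uniform in $u$.

\emph{Step 1: reduction.} Scale $u$ to unit length and round its entries toward zero to multiples of $N^{-2}$. By (T1), $\max|b_{ij}|\le N^{o(1)}$ with probability tending to one. Rounding then changes both sides of the desired inequality by $o(1)$. So it suffices to treat grid vectors with $|u|_2\le1$, allowing an additive error $o(1)$. We may assume $|u^\flat|_2\ge1/\ell$, since otherwise the claim is trivial.

Order the rows so that $|u_1|\ge|u_2|\ge\cdots$. For $i>k$ put $a_i=u_i/|u^\flat|_2$. Then
\begin{equation}\label{e:a}
\sum_{i>k}a_i^2=1,\qquad\sum_{i>k}|a_i|\le\sqrt N,\qquad\sum_{i>k}|a_i|^3\le\max_{i>k}|a_i|\le\ell N^{-1/10}.
\end{equation}
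Let $s_j\in\{-1,1\}$ be the sign of $\sum_{i\le k}u_ib_{ij}$, with $s_j=1$ if the sum is zero, and let $z_{ij}=s_jb_{ij}$. The first $k$ rows then make a nonnegative contribution to $\sum_iu_iz_{ij}$.

\emph{Step 2: a process on the columns.} Give column $j$ a mass $\pi_j=1/p$ and a state $y_j=(y_{j1},y_{j2})=(0,0)$. Call the column \emph{active} while $|y_j|_2\le\varepsilon$. Visit the rows $i=k+1,\dots,N$ in order. At row $i$, with sums over the active columns, form $\beta=(\sum\pi_j^2)^{1/2}$ and
\begin{gather*}
L_1=\sum\pi_jz_{ij},\qquad L_2=\sum\pi_j\big(|y_j|_2^2+2y_{j1}/\tau^2\big)z_{ij},\\
L_3=\sum\pi_j\big(2y_{j1}+2y_{j2}+\tau^{-2}\big)(z_{ij}^2-1).
\end{gather*}
Call the row \emph{good} if
\[
|\bb_i|_\infty\le\Lambda,\qquad |L_1|\le\Lambda\beta,\qquad |L_2|\le\Lambda\beta,\qquad |L_3|\le\Lambda\sqrt N\beta,
\]
and \emph{bad} otherwise. At a bad row do nothing. At a good row update each active column by
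\[
\pi_j\leftarrow\pi_j(1+\tau a_iz_{ij}),\qquad
y_j\leftarrow y_j+\big(a_iz_{ij}/\tau-a_i^2,\ a_i^2(z_{ij}^2-1)\big).
\]
Inactive columns are never updated again. The masses stay positive by \eqref{e:a}.

\emph{Step 3: bad rows are rare, for all $u$ at once.} The factors in parentheses that involve $y_j$ in $L_2$ and $L_3$ are at most one in absolute value. They, the masses and the signs depend only on earlier rows. By (T1), the conditional probability that a row is bad is at most
\[
(p+3)\exp\{-(\Lambda/(e\Gamma))^{1/\nu}\}\le\varpi:=\exp\{-N^{\kappa/(2\nu)}\}.
\]
Up to position $i>k$, the process depends on $u$ only through the first $i$ row labels, their grid values, and $|u^\flat|_2^2$. There are at most $N^i(2N^2+1)^i(N^4+1)\le N^{5i}$ such choices. For each, more than $\delta i$ bad rows occur by position $i$ with probability at most $2^i\varpi^{\delta i}$. Since $\sum_{i\ge1}(2N^5\varpi^\delta)^i\to0$, with probability tending to one the number $n_i$ of bad rows up to position $i$ is at most $\delta i$, for all $u$ and all $i$. Summation by parts, with $u_{N+1}=0$, then gives
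\begin{equation}\label{e:bad}
\sum_{i\text{ bad}}u_i^2=\sum_{i=1}^N n_i(u_i^2-u_{i+1}^2)\le\delta\sum_{i=1}^Ni(u_i^2-u_{i+1}^2)\le\delta .
\end{equation}

\emph{Step 4: the mass stays spread out.} This step and the next are deterministic. Let $v\le1$ be the sum of $a_i^2$ over the good rows visited so far. For an active column, summing over those rows,
\begin{equation}\label{e:state}
\sum a_iz_{ij}=\tau(v+y_{j1}),\qquad\sum a_i^2z_{ij}^2=v+y_{j2}.
\end{equation}
The inequality $\log(1+x)\le x-x^2/2+|x|^3$ and \eqref{e:a} give
\[
\log(p\pi_j)\le\tfrac12\tau^2(1+3\varepsilon)+1\le(1-\eta)\log(p/N)+1 .
\]
So every active column has $\pi_j\le eN^{-1-c\eta}$.

Let $\Pi=\sum_{j\le p}\pi_j$, including inactive columns. While $\Pi\le2$ we have $\sqrt N\beta\le3N^{-c\eta/2}$. A good row changes $\Pi$ by $\tau a_iL_1$. By \eqref{e:a} and induction over the rows, $|\Pi-1|\le3\tau\Lambda N^{-c\eta/2}=o(1)$ at all times.

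\emph{Step 5: most of the mass stays active.} Let $\Psi=\sum_{j\le p}\pi_j|y_j|_2^2$. Drop the subscripts $i,j$ and write $\Delta$ for the increment of $y$ at a good row. Expanding,
\begin{multline*}
(1+\tau az)|y+\Delta|_2^2-|y|_2^2=\tau az\big(|y|_2^2+2y_1/\tau^2\big)\\
+a^2(z^2-1)\big(2y_1+2y_2+\tau^{-2}\big)+a^2/\tau^2+O(\tau\Lambda^5|a|^3).
\end{multline*}
Thus $\Psi$ increases by at most $\tau|a_iL_2|+a_i^2|L_3|+2a_i^2/\tau^2+C\tau\Lambda^5|a_i|^3$. At the end,
\[
\Psi\le3(\tau+1)\Lambda N^{-c\eta/2}+2/\tau^2+C\tau\Lambda^5\ell N^{-1/10}=o(1).
\]
The inactive columns have total mass at most $\Psi/\varepsilon^2=o(1)$. The active ones therefore have mass at least $1/2$, and by Step 4 there are at least $N^{1+c\eta}/(2e)$ of them.

\emph{Step 6: conclusion.} By \eqref{e:bad}, at the end $v\ge1-\delta\ell^2$. By \eqref{e:state}, every column still active satisfies
\[
\sum_{i\text{ good}}u_iz_{ij}\ge\tau(1-\varepsilon-\delta\ell^2)|u^\flat|_2\ge(1-2\eta)\sqrt{2\log(p/N)}\,|u^\flat|_2 .
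\]
It remains to bound the contribution of the bad rows. Let $\Xi$ be the largest squared operator norm of a submatrix of $\bB$ with $N$ columns. Symmetrization, (T4) and (T1) give $\E\Xi\le N^{1+o(1)}+(N^{1+o(1)}\E\Xi)^{1/2}$, so $\E\Xi\le N^{1+o(1)}$. Hence $\Xi\le N\delta^{-1/2}$ with probability tending to one. On that event \eqref{e:bad} implies that fewer than $N$ columns have $|\sum_{i\text{ bad}}u_ib_{ij}|>\delta^{1/4}$. Discarding them leaves at least $N^{1+\kappa}$ columns with the required bound. \qed

\section{Stage 1}

\paragraph{Proof of Lemma~\ref{l:dual}}
Let $F(\rho)=2\hat M'\rho-\rho'\hat Q\rho-2r|\rho|_1$. For feasible $w$ and any $\rho$,
\[
J(w)\ge2\En[wb]'\rho-\rho'\hat Q\rho\ge F(\rho).
\]
So if feasible weights exist, $F$ is bounded above. It is a concave quadratic on each orthant, and so attains its maximum. The first-order conditions say that $\hat w$ is feasible and $\hat M'\hat\rho=J(\hat w)+r|\hat\rho|_1$. Hence $F(\hat\rho)=J(\hat w)$, which proves the second claim.

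For any set $I$ of units, linear programming duality gives
\begin{equation}\label{e:lpdual}
\min_{w\text{ supported on }I}\Imb(w)=\max\{\hat M'v:\ |v|_1\le1,\ \bb_i'v=0\text{ for }i\in I\}.
\end{equation}
If no weights are feasible, take $I$ to be the units with $K_h>0$. Then $F\to\infty$ along positive multiples of the maximizer $v$. \qed

\paragraph{Preliminaries}
Assumption~\ref{a:dim} gives $\log n\le C\ell$ and $\ell\le C\log(p/m)$, so $\lambda\asymp\sqrt{\ell/m}$. By Assumption~\ref{a:dict}, any $a$ in the span of the dictionary with $\|a\|\le C$ satisfies
\begin{equation}\label{e:mom}
\|a\|_{L^q}\le m^{o(1)}q^\nu\quad\text{for all }q\ge2 .
\end{equation}
This applies to $\alpha_\star$ and $\bar\alpha$. Let $0\le G(u)\le Ce^{-c|u|}$, and let $\Delta$ be a nonrandom function of $X$. Chebyshev's and Markov's inequalities give
\begin{equation}\label{e:lln}
\En[G_h\alpha_\star^2]=\sigma^2\textstyle\int G+o_p(1),\qquad\En[G_h\Delta^2]=O_p(\|\Delta\|^2).
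\end{equation}
For a kernel $G$, put $f_G=\E[G_h|X]=f(t|X)+O(h)$ and $a_G=b'(\E[f_Gbb'])^{-1}M$. Then $\E[f_G(a_G-\alpha_\star)b]=\E[(f(t|X)-f_G)\alpha_\star b]$. Testing this identity against $a_G-\alpha_\star$ gives the second of the following three facts, and the third follows from it:
\begin{equation}\label{e:aG}
\E[(G_ha_G-1)b]=0,\qquad\|a_G-\alpha_\star\|=O(h),\qquad h\E(G_ha_G-1)^2=\sigma^2R(G)+o(1).
\end{equation}
From now on $w^\flat$ is defined with $k=\lceil m^{1/4}\rceil$.

\begin{lemma}[What balance forces]\label{l:low}
Suppose $w_i=0$ whenever $|T_i-t|>h\ell^2$, and $\Imb(w)=O_p(\lambda)$. Then
\[
\nh{w^\flat}\le\Imb(w)/\lambda+o_p(1),\qquad\En|w-w^\flat|=o_p(m^{-1/3}),\qquad\En[w^\flat\bar\alpha]=\sigma^2+o_p(1).
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{a:id}, $\Pp(|T-t|\le h\ell^2|X)\asymp\min(h\ell^2,1)$ uniformly in $X$. Condition on which units lie in this window. With probability tending to one their number $N$ is between $m$ and $Cm\ell^2$. Their covariates are independent, with a common law whose density relative to $F_X$ is bounded. So Lemma~\ref{l:geo} applies to their rows, and $\log(p/N)\sim\log(p/m)$. Take $u=w/n$, so that $\bB'u=\En[wb]$ and $|u|_2=\nh{w}/\sqrt m$.

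Assumption~\ref{a:dict} gives $|M|_2\le m^{o(1)}$. By (T2) and $h\to0$,
\begin{equation}\label{e:M}
|\hat M-M|_\infty=O_p(\sqrt{\ell/n})=o_p(\lambda).
\end{equation}
Hence $|\bB'u|_2\le\sqrt p\Imb(w)+|\hat M|_2=O_p(\sqrt p\,\lambda)$, and Lemma~\ref{l:geo}(a) gives $|u|_2=O_p(\lambda)$. The second claim follows from $|u-u^\flat|_1\le\sqrt k\,|u|_2$.

At most $m^{1+o(1)}$ coordinates have $|M_j|>m^{-1/2}$. So one of the coordinates in Lemma~\ref{l:geo}(b) has $|\hat M_j|=o_p(\lambda)$. It shows that
\[
\Imb(w)\ge(1-\eta-o(1))\lambda\nh{w^\flat}-\eta|u|_2-o_p(\lambda).
\]
Since $\eta$ is arbitrary, the first claim follows.

Finally, $|\En[(w-1)\bar\alpha]|\le|\bar\rho|_1\Imb(w)=o_p(1)$ and $\En[\bar\alpha]=\sigma^2+o_p(1)$. We may replace $w$ by $w^\flat$ here, because $\max_i|\bar\alpha(X_i)|=O_p(m^{o(1)})$ by \eqref{e:mom} and (T1).
\end{proof}

\begin{lemma}[What balance allows]\label{l:up}
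Let $Z$ be a function of the treatment with $0\le Z\le C/h$ and $c\le\E[Z|X]\le C$. Let $a(X)$ satisfy \eqref{e:mom}, $\|a\|\le C$ and $\E[(Za-1)b]=0$. Put $s^2=h\E(Za-1)^2$. Then there are data-dependent $g_i\in[-1/\ell,1/\ell]$ such that
\[
\Imb\big(Z(a+g)\big)\le(s+o_p(1))\lambda .
\]
This does not require $h\to0$.
\end{lemma}

\begin{proof}
Let $\xi=\En[(Za-1)b]$. By the minimax theorem,
\[
\min_{|g|_\infty\le1/\ell}\big|\xi+\En[Zgb]\big|_\infty=\max_{|v|_1\le1}\big\{\xi'v-\ell^{-1}\En[Z|b'v|]\big\}.
\]
Symmetrization, contraction and (T2) give
\begin{equation}\label{e:contr}
\sup_{|v|_1\le1}\big|(\En-\E)[Z|b'v|]\big|=O_p(\lambda).
\end{equation}
By H\"older's inequality, $\E[Z|b'v|]\ge c\|b'v\|^3/\|b'v\|_{L^4}^2\ge m^{-o(1)}|v|_2$. Fix $\eta>0$, and let $N_\eta$ be the number of $j$ with $|\xi_j|>(s+\eta)\lambda$. For $|v|_1\le1$,
\[
\xi'v\le(s+\eta)\lambda+|\xi|_\infty\sqrt{N_\eta}\,|v|_2 .
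\]
By (T2), $|\xi|_\infty=O_p(m^{-1/2+o(1)})$. It therefore suffices to show that $N_\eta=O_p(m^{1-c'})$ for some $c'>0$. The last term is then absorbed by $\ell^{-1}\E[Z|b'v|]$.

Let $\phi=h\E[(Za-1)^2|X]\le C(1+a^2)$ and $s_j^2=\E[\phi b_j^2]$. Note that $\E\phi=s^2\le C$. The third inequality of Assumption~\ref{a:dict} gives
\[
\sum_j(s_j^2-s^2)^2=\sup_{|v|_2=1}\Big(\E\Big[\phi\sum_jv_j(b_j^2-1)\Big]\Big)^2\le m^{1-2c+o(1)}.
\]
So all but $m^{1-2c+o(1)}$ indices have $s_j\le s+\eta/2$.

By (T1) there is $\Lambda_0=m^{o(1)}$ such that the event $\{|a|\le\Lambda_0,\ |b|_\infty\le\Lambda_0\}$ fails with probability at most $e^{-\ell^2}$. Multiply the summands of $\xi$ by its indicator. With probability tending to one this leaves $\xi$ unchanged, and it moves the mean by $o(\lambda)$ in every coordinate. For an index with $s_j\le s+\eta/2$, Bernstein's inequality bounds the probability that the truncated $|\xi_j|$ exceeds $(s+\eta)\lambda$ by
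\[
2\exp\Big\{-\frac{m\lambda^2(s+\eta-o(1))^2}{2(s+\eta/2)^2+C\Lambda_0^2\lambda}\Big\}\le2(m/p)^{1+\eta'},
\]
for some fixed $\eta'>0$. The expected number of such exceedances is at most $2m^{1-c\eta'}$, which completes the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{t:main}}
Let $G$ be the uniform kernel on $[-1/2,1/2]$, so that $G_h=D/h$ and $R(G)=1$. Lemma~\ref{l:up} with $Z=G_h$ and $a=a_G$, together with \eqref{e:aG}, gives weights with imbalance at most $(1+o_p(1))r_n$. By \eqref{e:mom} and (T1) they lie in $\cW_{\rm cap}$ with probability tending to one. If $\|\alpha_\star-\alpha_0\|\to0$, the choice $a=1/f_G$ gives the same bound with nonnegative weights.

Now take any $w\in\cW$ with $\Imb(w)=O_p(r_n)$. By the Cauchy--Schwarz inequality, \eqref{e:lln} and Lemma~\ref{l:low},
\[
|\En[w^\flat(\bar\alpha-\alpha_\star)]|\le\nh{w^\flat}\,\En[G_h(\bar\alpha-\alpha_\star)^2]^{1/2}=o_p(1).
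\]
So $h\En[w^\flat w^\star]=\En[w^\flat\alpha_\star]=\sigma^2+o_p(1)$. Also $\nh{w^\star}^2=\sigma^2+o_p(1)$. Therefore
\begin{equation}\label{e:pyth}
0\le\nh{w^\flat-w^\star}^2=\nh{w^\flat}^2-\sigma^2+o_p(1)\le\sigma^2\Big(\frac{\Imb(w)^2}{r_n^2}-1\Big)+o_p(1).
\end{equation}
Applying \eqref{e:pyth} to a minimizer over $\cW$ gives $I_n\ge(1-o_p(1))r_n$, which proves (a). Part (d) follows from $\nh{w}\ge\nh{w^\flat}$. For (b), use
\[
\En|w-w^\star|\le\En|w-w^\flat|+\En[G_h]^{1/2}\nh{w^\flat-w^\star}.
\]
For (c), the cap gives $\nh{w-w^\flat}^2\le km^{-1/3}\to0$. \qed

\paragraph{Proof of Theorem~\ref{t:path}}
Part (a) follows from Lemma~\ref{l:dual} and Theorem~\ref{t:main}(a) with bandwidth $Sh$. Assume from now on that $x^2>1/S$.

\emph{Step 1: the limiting problem.} On $\{K>0\}$ we have $K^\mu(1/K+\mu)=A_\mu$. By the Cauchy--Schwarz inequality, $K^\mu$ is therefore the unique minimizer of $\int G^2/K+\mu R(G)$ among functions on that set with $\int G=1$, and the minimum is $A_\mu$. Comparing the minimizers for two values of $\mu$ shows that $R(K^\mu)$ is strictly decreasing, unless $K$ is uniform, in which case it equals $1/S$. Comparing with the uniform density on $\{K>\epsilon\}$ for small $\epsilon$ shows that $R(K^\mu)\to1/S$. Dominated convergence gives continuity in $\mu$.

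Hence $\mu(\cdot)$ is continuous, and $R(K^{\mu'})<x^2$ for every $\mu'>\mu(x)$. With $\mu=\mu(x)$ we have $\mu R(K^\mu)=\mu x^2$, so
\[
\psi(x):=\int(K^\mu)^2/K=A_\mu-\mu x^2=\max_{\mu'\ge0}(A_{\mu'}-\mu'x^2).
\]
Since the maximizer is continuous in $x$, it follows that $\psi'(x)=-2x\mu(x)$.

\emph{Step 2: upper bound.} For $\mu'>\mu$, apply Lemma~\ref{l:up} with $G=K^{\mu'}$, $Z=G_h$ and $a=a_G$. By \eqref{e:aG} the resulting weights are feasible with probability tending to one, so \eqref{e:lasso} has a solution. By \eqref{e:lln} their value of $J$ is $\sigma^2\int G^2/K+o_p(1)$. Letting $\mu'\downarrow\mu$ gives
\begin{equation}\label{e:Jup}
J(\hat w)=\hat J(r)\le\sigma^2\psi(x)+o_p(1).
\end{equation}

\emph{Step 3: lower bound.} Let $w$ equal $\hat w$ on $\{|T-t|\le h\ell^2\}$ and zero elsewhere. By the Cauchy--Schwarz inequality and the decay of $K$,
\[
\En|\hat w-w|\le\big(CJ(\hat w)e^{-c\ell^2}/h\big)^{1/2},
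\]
so $\Imb(w)\le r+o_p(\lambda)$. Also $|\En[w^\flat(\bar\alpha-\alpha_\star)]|^2\le J(\hat w)\En[K_h(\bar\alpha-\alpha_\star)^2]=o_p(1)$. Lemma~\ref{l:low} now gives
\[
\nh{w^\flat}^2\le\sigma^2x^2+o_p(1),\qquad\En[w^\flat\alpha_\star]=\sigma^2+o_p(1).
\]
Let $w^\mu=K_h^\mu\alpha_\star$, and consider the quadratic form $H(\cdot)=J(\cdot)+\mu\nh{\cdot}^2$. The associated inner product of $w^\mu$ with any weights $\tilde w$ supported on $\{K_h>0\}$ is $A_\mu\En[\tilde w\alpha_\star]$. Hence
\[
H(w^\flat-w^\mu)=H(w^\flat)-A_\mu\sigma^2+o_p(1)\le J(w^\flat)-\sigma^2\psi(x)+o_p(1).
\]
The vectors $w^\flat$ and $\hat w-w^\flat$ have disjoint supports, so
\[
0\le H(w^\flat-w^\mu)+J(\hat w-w^\flat)\le J(\hat w)-\sigma^2\psi(x)+o_p(1).
\]
Combining this with \eqref{e:Jup},
\begin{equation}\label{e:Jlim}
\hat J(xr_n)=\sigma^2\psi(x)+o_p(1),\qquad J(\hat w-w^\mu)=o_p(1).
\end{equation}
Since $\nh{\cdot}^2\le CJ(\cdot)$, the first limit in (b) follows.

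\emph{Step 4: new observations.} Evaluating the objective with penalty $x'r_n$ at $\hat\rho$ and using Lemma~\ref{l:dual} gives
\[
\hat J(x'r_n)\ge\hat J(xr_n)-2(x'-x)r_n|\hat\rho|_1 .
\]
Apply \eqref{e:Jlim} at $x$ and $x'$, and let $x'$ approach $x$ from each side. This gives $r_n|\hat\rho|_1=\sigma^2x\mu+o_p(1)$. By Lemma~\ref{l:dual},
\[
\hat M'\hat\rho=\sigma^2(\psi(x)+\mu x^2)+o_p(1)=\sigma^2A_\mu+o_p(1).
\]
By \eqref{e:M} we may replace $\hat M$ by $M$, which completes (b).

If $x^2<R(K)$, then $A_\mu>1$ and consistency fails. If $x^2\ge R(K)$, then $\mu=0$, so $\lambda|\hat\rho-\bar\rho|_1=o_p(1)$. In this case \eqref{e:Jlim} says $\En[K_h(\hat\alpha-\alpha_\star)^2]=o_p(1)$, and so $\En[K_h|\hat\alpha-\bar\alpha|]=o_p(1)$. Now \eqref{e:contr} with $Z=K_h$ gives $\int|\hat\alpha-\bar\alpha|\,dF_X=o_p(1)$, which proves (c). \qed

\section{Normality Proof}

\paragraph{Proof of Theorem~\ref{t:norm}}
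Write $\gamma=\gamma_0(t,X)$, $\gamma_h=\E[Y|D=1,X]$, $\varepsilon=Y-\gamma_h$ and $\Delta=\gamma-b'\theta$. Then
\[
\hat\beta_t-\beta_t=\En[w\varepsilon]+\En[w(\gamma_h-\gamma)]+\En[(w-1)\Delta]+\En[(w-1)b]'(\theta-\hat\theta)+(\En-\E)\gamma .
\]
Theorem~\ref{t:main} gives $\nh{w-w^\star}=o_p(1)$, so $\nh{w}=O_p(1)$. The third term is $O_p(\|\Delta\|)$ by the Cauchy--Schwarz inequality and \eqref{e:lln}. The fourth is at most $\Imb(w)|\hat\theta-\theta|_1$ in absolute value. The fifth is $O_p(n^{-1/2})$. All three are $o_p(m^{-1/2})$.

A Taylor expansion over the window gives, uniformly in $X$,
\[
\gamma_h-\gamma=h^2\chi+O(h^3),\qquad
\chi=\tfrac1{12}\big(\tfrac12\partial_t^2\gamma_0+\partial_t\gamma_0\,\partial_tf/f\big).
\]
Since $\chi$ is bounded and $\En|w-w^\star|=o_p(1)$, the second term is $h^2(B_t+o_p(1))$. Its error is $o_p(m^{-1/2})$ because $nh^5=O(1)$.

For the first term, condition on $(D_i,X_i)_{i\le n}$, which fixes $u=w/n$. The $\varepsilon_i$ in the window are then independent, with mean zero, bounded fourth moments, and variances $\Var(Y|T=t,X_i)+O(h)$. By the convergence of $w$ to $w^\star$ and \eqref{e:mom}, the conditional variance of $\sqrt m\,\En[w\varepsilon]$ is $V_t+o_p(1)$, and $V_t\ge c\sigma^2$. The cap gives $\sqrt m\,|u|_\infty\le m^{-1/6}$, so Lyapunov's theorem yields the normal limit.

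For the variance estimator, $m\sum_iu_i^2\varepsilon_i^2$ has conditional mean $V_t+o_p(1)$ and conditional variance at most $Cm^2\sum_iu_i^4=O_p(m^{-1/3})$. The residual $Y-b'\hat\theta$ differs from $\varepsilon$ by $\Delta$ plus a term that is uniformly $o_p(1)$. Finally, $m\sum_iu_i^2\Delta_i^2\le m^{-1/3}\sum_iD_i\Delta_i^2=o_p(1)$. Hence $\hat V_t=V_t+o_p(1)$. \qed

\section{Binary Treatments}

\paragraph{Proof of Theorem~\ref{t:bin}}
Here $w^\star=D\alpha_\star$, $\E[D\alpha_\star]=1$ and $\E[D\alpha_\star^2]=\sigma^2$. Therefore
\[
s^2:=\E(D\alpha_\star-1)^2=\sigma^2-1\ge1/\Pp(D=1)-1\ge c .
\]
Lemma~\ref{l:up} with $Z=D$ and $a=\alpha_\star$ gives weights in $\cW_{\rm cap}$ with imbalance at most $(1+o_p(1))r_n$.

Let $w\in\cW$ have $\Imb(w)=O_p(r_n)$, and put $g=w-1$ and $g^\star=w^\star-1$. Apply Lemma~\ref{l:geo} to all $n$ rows with $u=g/n$, so that $|\bB'u|_\infty=\Imb(w)$. Part (a) gives $|u|_2=O_p(\lambda)$, and hence $\En|g-g^\flat|=o_p(n^{-1/3})$. Part (b) then gives $\nh{g^\flat}\le\Imb(w)/\lambda+o_p(1)$. Balance of $\bar\alpha$ and of the constant gives
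\[
\En[g(D\bar\alpha-1)]=\En[w\bar\alpha]-\En[D\bar\alpha]-\En[g]=s^2+o_p(1).
\]
As in the proofs of Lemma~\ref{l:low} and Theorem~\ref{t:main}, we may replace $g$ by $g^\flat$ and then $\bar\alpha$ by $\alpha_\star$. So $\En[g^\flat g^\star]=s^2+o_p(1)$, and
\[
0\le\nh{g^\flat-g^\star}^2=\nh{g^\flat}^2-s^2+o_p(1)\le s^2\Big(\frac{\Imb(w)^2}{r_n^2}-1\Big)+o_p(1).
\]
Parts (a)--(d) follow from this as they did from \eqref{e:pyth}, using $s^2\le\sigma^2$ and $\nh{w}^2=\nh{g}^2+1+o_p(1)$.

For the minimax claim, let $v$ attain the maximum in \eqref{e:lpdual} for the treated units. The parameters $\theta=\pm Lv$ give the same distribution of outcomes, and their targets are $\pm LI_n$. So every estimator has worst-case risk at least $LI_n$. Conversely, if $w$ solves \eqref{e:lp}, the estimator $\En[wY]$ has risk at most
\[
L\Imb(w)+\nh{w}/\sqrt n=(1+o_p(1))Lr_n .
\]
This completes the proof. \qed

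\end{document}
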